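\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\Objs}{\mathcal{O}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\EV}{\mathsf{EV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MinVar}{\ensuremath{\mathsf{MinVar}}}
\newcommand{\MaxPr}{\ensuremath{\mathsf{MaxPr}}}
\newcommand{\Peel}{\ensuremath{\mathsf{Peel}}}
\def\mparagraph#1{\par\smallskip\noindent\textbf{#1.}\quad}

\begin{document}

\title{Selecting Data to Clean by Peeling:\\
A Simple Proof of the Approximation Theorem for Minimizing Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of choosing, within a budget, which of $n$
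independent uncertain values to clean so that a given query has the least
expected variance. Sintos, Agarwal, and Yang proved that the optimum can be
approximated within $O(1/(1-\kappa))$, where $\kappa$ is the curvature, and
within $O(\sqrt n\log n)$ when $\kappa=1$. Their proof depends on the
ellipsoidal approximation of submodular functions. We give a short proof
from first principles, in which a counting argument replaces that
machinery. One deterministic algorithm covers both cases. It evaluates the
expected variance $O(n^2)$ times and has ratio
$\min\{2/(1-\kappa),\sqrt{8n}\}$, which also removes the logarithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A fact-checker can rarely verify every number behind a claim. Sintos,
Agarwal, and Yang~\cite{SAY} model the resulting choice as the problem
\MinVar: pay to learn some of the values, so that a query measuring the
quality of the claim is left with as little variance as possible. The
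choice is hard because values interact, as the next example shows.

\begin{example}\label{eg:interaction}
Let $X_1,\dots,X_{2r}$ be independent uniform signs, let the query be
\[
2X_1X_2\cdots X_r+X_{r+1}+\dots+X_{2r},
\]
and suppose we may clean $r$ values. If a single value stays dirty, it
leaves variance $4$ when it is in the product and variance $1$ otherwise.
These individual prices suggest leaving the last $r$ values dirty, which
gives variance $r$. Leaving the first $r$ values dirty gives only $4$.
\end{example}

The main theorem of~\cite{SAY} (Theorem~3.7 there) handles every query on
independent values. Provided that expected variances can be computed in
polynomial time, it gives a polynomial-time algorithm with ratio
$O(1/(1-\kappa))$, where $\kappa$ is the curvature defined in
Section~\ref{sec:model}, and with ratio $O(\sqrt n\log n)$ if $\kappa=1$.
The proof has three layers. An expansion of conditional variances shows
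that the objective is monotone and submodular. The problem is then passed
to the algorithms of Iyer and Bilmes~\cite{IB}. For $\kappa=1$, these in
turn use the ellipsoidal approximation of polymatroids by Goemans et
al.~\cite{GHIM}, where most of the difficulty lies.

\mparagraph{Our contributions}
We prove the theorem for arbitrary costs and queries, with the ratio
$\min\{2/(1-\kappa),\sqrt{8n}\}$. The proof has three steps.
\begin{itemize}
\item Monotonicity and submodularity follow from one application of
  Pythagoras' theorem.
\item A peeling loop finds a set of small variance that contains all but
  $O(\sqrt n)$ of the values that an optimal solution leaves dirty. This
  is the step that replaces the ellipsoidal approximation.
\item A greedy scan completes that set using individual prices. These
  prices are now accurate enough, because few values are missing.
\end{itemize}
No result from the literature on submodular optimization is invoked. In
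particular, we need neither submodular function minimization nor linear
programming. Section~\ref{sec:related} credits the ideas that we borrow.

\section{Model}
\label{sec:model}

We use the model of~\cite{SAY} and identify the objects with
$\Objs=[n]$, where $[i]=\{1,\dots,i\}$. Object $i$ has a random value $X_i$
and a cleaning cost $c_i\ge0$. The components of $\X=(X_1,\dots,X_n)$ are
mutually independent, and may be discrete or continuous. The query $f$ is
any real function with $\mathbf{E}[f(\X)^2]<\infty$. We write $\X_T$ for the
values indexed by $T$, and $z(T)=\sum_{i\in T}z_i$ for a vector $z$.

\mparagraph{Minimizing uncertainty}
Given a budget $C\ge0$, the problem is
\[
(\MinVar)\qquad
\min_{T\subseteq\Objs}\ \EV(T)=\mathbf{E}\bigl[\mathbf{Var}[f(\X)\mid\X_T]\bigr]
\quad\text{subject to } c(T)\le C.
\]
As in~\cite{SAY}, we describe a solution by the set $S=\Objs\setminus T$
that stays dirty. Put
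\[
g(S)=\EV(\Objs\setminus S),\qquad w_i=g(\{i\}),\qquad D=c(\Objs)-C.
\]
Call $S$ \emph{feasible} if $c(S)\ge D$. The task is to minimize $g$ over
the feasible sets. Fix a minimizer $S^*$ and let $\OPT=g(S^*)$.

\mparagraph{Curvature}
The parameter in the theorem of~\cite{SAY} is
\[
\kappa=1-\min_i\frac{\EV(\varnothing)-\EV(\{i\})}{\EV(\Objs\setminus\{i\})}
      =1-\min_i\frac{g(\Objs)-g(\Objs\setminus\{i\})}{w_i}.
\]
Indices with $w_i=0$ are omitted, and $\kappa=0$ if none remains. We read
$2/(1-\kappa)$ as $\infty$ when $\kappa=1$.

\section{Algorithms}
\label{sec:algos}

Section~\ref{sec:general} states three lemmas and derives the theorem from
them. Together with the proofs of the lemmas in Appendix~\ref{app:proofs},
it is the whole argument. Section~\ref{sec:check} discusses the use of the
theorem in fact checking.

\subsection{General Query Functions}
\label{sec:general}

The first lemma is the only step that involves probability.

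\begin{lemma}\label{lem:sub}
We have $g(\varnothing)=0$. For $i\notin S$, the marginal value
$g(S\cup\{i\})-g(S)$ is non-negative, and it does not increase when $S$
grows.
\end{lemma}

Every marginal value of $i$ therefore lies between $(1-\kappa)w_i$ and
$w_i$. Adding objects one at a time gives, for all sets $U$, $R$, and $S$,
\begin{equation}\label{eq:prices}
g(U\cup R)\le g(U)+w(R),\qquad (1-\kappa)\,w(S)\le g(S).
\end{equation}

\mparagraph{Peeling}
Algorithm~\ref{alg:peel} starts with all objects dirty and deletes them one
by one. In each round it splits the current variance $g(U)$ into shares
$y_i\ge0$, which vanish outside $U$. Each object accumulates a \emph{load}
$x_i$ at a rate equal to its share, and the first to reach load $1$ is
deleted. There are at most $n$ rounds, and the last recorded set has
$g(U)=0$.

\begin{algorithm}[ht]
$U\gets\Objs$;\quad $x\gets(0,\dots,0)$;\quad record $U$\;
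\While{$g(U)>0$}{
  $y_i\gets g(U\cap[i])-g(U\cap[i-1])$ for every $i\in\Objs$\;
  $x\gets x+\lambda y$, where $\lambda=\min\{(1-x_i)/y_i : y_i>0\}$\;
  delete from $U$ one object attaining this minimum;\quad record $U$\;
}
\caption{\Peel.}\label{alg:peel}
\end{algorithm}

As long as $g(U)$ is much larger than $g(S)$, only a small fraction of the
load can fall on $S$. The total load is at most $n$, so $S$ loses few
objects.

\begin{lemma}\label{lem:peel}
For every $S\subseteq\Objs$ and every $k>0$, some set $U$ recorded by
\Peel\ satisfies
\[
g(U)\le k\,g(S)\qquad\text{and}\qquad |S\setminus U|\le n/k.
\]
\end{lemma}

\mparagraph{Meeting the budget}
A recorded set need not be feasible. We complete it by the classical greedy
method for minimum knapsack.

\begin{lemma}\label{lem:knap}
Given $U\subseteq\Objs$, in $O(n^2)$ arithmetic operations we can find a set
$R$ such that $U\cup R$ is feasible and $w(R)\le 2\,w(S^*\setminus U)$.
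\end{lemma}

The algorithm for \MinVar\ runs \Peel, completes every recorded set, keeps
the completed set $\widehat S$ with the least value of $g$, and cleans
$\Objs\setminus\widehat S$. By~\eqref{eq:prices} and Lemma~\ref{lem:knap},
\begin{equation}\label{eq:main}
g(\widehat S)\le g(U)+2\,w(S^*\setminus U)
\qquad\text{for every recorded } U.
\end{equation}
The two guarantees come from two choices of $U$.
\begin{itemize}
\item Suppose $\kappa<1$, and take the last recorded set. Since $g(U)=0$,
  inequalities~\eqref{eq:main} and~\eqref{eq:prices} give
  $g(\widehat S)\le 2\,w(S^*)\le 2\,\OPT/(1-\kappa)$.
\item For any $\kappa$, take the set given by Lemma~\ref{lem:peel} for
  $S=S^*$ and $k=\sqrt{2n}$. By monotonicity, $w_i\le\OPT$ for every
  $i\in S^*$. So~\eqref{eq:main} gives
  $g(\widehat S)\le(k+2n/k)\,\OPT=\sqrt{8n}\,\OPT$.
\end{itemize}
Each round evaluates $g$ at $O(n)$ sets, and at most $n+1$ sets are
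completed. We have proved the following.

\begin{theorem}\label{thm:main}
For independent values, any query function, and any costs and budget,
\MinVar\ has a deterministic algorithm with approximation ratio
\[
\min\Bigl\{\frac{2}{1-\kappa},\ \sqrt{8n}\Bigr\}.
\]
It uses $O(n^2)$ evaluations of $\EV$ and $O(n^3)$ arithmetic operations.
In particular, it runs in polynomial time whenever $\EV$ can be computed in
polynomial time.
\end{theorem}

For rational data the time is also polynomial in the bit model. Scaling $g$
does not change the loads, so we may regard the $O(n^2)$ shares as integers
of polynomial length. Each round then multiplies a common denominator of
the loads by one share, and the loads stay in $[0,1]$.

\subsection{Application in Fact Checking}
\label{sec:check}

We comment briefly on the two other theorems of~\cite{SAY}. Neither is
needed above.

\mparagraph{General claims}
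Each quality measure in~\cite{SAY} (bias, duplicity, and fragility) is a sum
$f=h_1+\dots+h_m$, with one term for each perturbation of the claim. Suppose
that each term reads at most $W$ values and takes $O(W)$ time to evaluate,
and that each value has at most $V$ outcomes. With
$\bar h_a=\mathbf{E}[h_a\mid\X_T]$ we have
\[
\EV(T)=\sum_{a,b}\bigl(\mathbf{E}[h_ah_b]-\mathbf{E}[\bar h_a\bar h_b]\bigr).
\]
By independence, $\bar h_a$ depends only on values read by $h_a$, and both
functions can be tabulated in $O(V^WW)$ time. Each summand involves at most
$2W$ values, so $\EV(T)$ takes $O(m^2V^{2W}W+n)$ time. If all terms also read
the at most $W$ values of the original claim, the same computation has
exponent $3W$, as in \cite[Theorem~3.8]{SAY}. Thus Theorem~\ref{thm:main}
gives a polynomial-time algorithm for constant $W$.

\mparagraph{Comparing the two objectives}
The second problem in~\cite{SAY}, \MaxPr, maximizes
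$\mathbf{Pr}[f(\X)<f(\mathbf u)-\tau\mid
\X_{\Objs\setminus T}=\mathbf u_{\Objs\setminus T}]$ under the same budget,
where $\mathbf u$ is the vector of current values. Let $f$ be affine, let
$\tau>0$, and let $\X$ be multivariate normal with mean $\mathbf u$, possibly
correlated. The conditional law of $f(\X)$ in this objective is
$N(f(\mathbf u),g(T))$, so \MaxPr\ maximizes $g(T)$. For independent values,
$g(T)+\EV(T)=\mathbf{Var}[f(\X)]$, and the two problems have the same optimal
solutions. Theorem~3.9 of~\cite{SAY} asserts this agreement for correlated
values too, but that extension is false.

\begin{example}[Correlated values]
Take $\mathbf u=0$ and $f=X_1+X_2+X_3$, which is the bias of the claim
$X_1+X_2+X_3$ when its only perturbation is itself. Let $X_1$ and $X_2$ have
variance $1$ and covariance $1/2$, and let $X_3$ be independent of them with
variance $2$. Use unit costs and $C=1$. Then
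$\EV(\{1\})=\EV(\{2\})=11/4<3=\EV(\{3\})$, whereas
$g(\{1\})=g(\{2\})=3/4<2=g(\{3\})$. So \MinVar\ cleans object $1$ or $2$, and
\MaxPr\ cleans object $3$.
\end{example}

\section{Related Work}
\label{sec:related}

The model, the passage to the dirty set, and the content of
Lemma~\ref{lem:sub} are from~\cite{SAY}. Our proof of that lemma uses the
standard projections behind the Hoeffding and Efron--Stein
decomposition~\cite{ES}. In sensitivity analysis, $g$ is known, up to
normalization, as the total Sobol' index~\cite{HS}.

Iyer and Bilmes~\cite{IB} minimize a monotone submodular function under a
submodular covering constraint, which is more general than our linear one.
Their $O(\sqrt n\log n)$ factor comes from Goemans et al.~\cite{GHIM}, who
approximate the function on all sets by iteratively fitting an ellipsoid to
its symmetrized polymatroid. Lemma~\ref{lem:peel} asks for much less than
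such an approximation. For the curvature bound we claim no new idea:
replacing $g$ by $w$ and using~\eqref{eq:prices} is the argument
of~\cite{IJB,IB}. A greedy factor of $2$ for minimum knapsack is also
classical; see~\cite{CFLZ}.

The algorithm closest to ours in outline is that of Chlamt\'a\v{c} et
al.~\cite{CDKKR} for Minimum $p$-Union, which corresponds to an explicit
coverage function and unit costs. It has ratio $2\sqrt n$ in our notation.
It first selects all but $\sqrt n$ of the required objects and then adds
cheap singletons, and we use the same balance. However, its first phase
repeatedly finds a set of minimum expansion by network flow or linear
programming. For a function given by an oracle, the corresponding tool is
submodular function minimization. Svitkina and Fleischer~\cite{SF} combine
that tool with sampling to obtain ratio $5\sqrt{n/\ln n}$ for costs in
$\{0,1\}$, while meeting half of the covering requirement. \Peel\ calls no
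optimization routine, and our solution respects the budget for arbitrary
costs.

The ingredients of \Peel\ have precedents. The shares are the greedy
vectors of Edmonds~\cite{Edmonds}. Raising loads until one is tight goes
back to Bar-Yehuda and Even~\cite{BE}. Chandrasekaran, Chekuri, and
Kulkarni~\cite{CCK}, building on W{\l}odarczyk~\cite{Wlo}, delete elements at
random in proportion to marginal value per unit cost, in order to reduce
the density of a supermodular function. \Peel\ is a deterministic relative
of that process. What we add is Lemma~\ref{lem:peel} and its use in place
of the ellipsoidal approximation.

\section{Conclusion and Future Work}

The approximation theorem for \MinVar\ follows from a projection identity, a
count of loads, and a greedy scan, and it holds with $\sqrt{8n}$ in place of
$O(\sqrt n\log n)$. After Lemma~\ref{lem:sub}, the argument applies to every
monotone submodular function with $g(\varnothing)=0$. In that generality,
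polynomially many oracle calls cannot give ratio
$o(\sqrt{n/\ln n})$~\cite{SF}. We leave open whether an equally short
argument attains this lower bound, and what can be guaranteed for
correlated values.

\section{Appendix}

\subsection{Proofs for general query functions}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Work in $L^2$ of the law of $\X$, and let $E_i$ average over the $i$-th
value. By independence, the $E_i$ are commuting orthogonal projections, and
$E_S=\prod_{i\in S}E_i$ is the conditional expectation given
$\X_{\Objs\setminus S}$. Hence $g(S)=\|f\|^2-\|E_Sf\|^2$, and
$g(\varnothing)=0$. By Pythagoras' theorem,
\[
g(S\cup\{i\})-g(S)=\|E_Sf\|^2-\|E_iE_Sf\|^2=\|E_S(f-E_if)\|^2\ge0.
\]
Enlarging $S$ applies further projections, which cannot increase the last
norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
In a round that starts with the set $U$, the shares telescope to
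$y(\Objs)=g(U)$. Put $A=S\cap U$. By Lemma~\ref{lem:sub},
\[
y(S)=\sum_{i\in A}y_i
\le\sum_{i\in A}\bigl(g(A\cap[i])-g(A\cap[i-1])\bigr)=g(A)\le g(S).
\]
Now stop at the first recorded $U$ with $g(U)\le k\,g(S)$. It exists because
the last recorded set has value $0$. Every round performed so far had
$y(\Objs)>k\,g(S)\ge k\,y(S)$, so the current loads satisfy
$x(\Objs)\ge k\,x(S)$. Every deleted object has load $1$, and all loads lie
in $[0,1]$. Therefore
\[
|S\setminus U|\le x(S)\le x(\Objs)/k\le n/k. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:knap}]
If $U$ is feasible, take $R=\varnothing$. Otherwise, sort the objects outside
$U$ by increasing $w_i/c_i$, with those of cost zero last. For each
threshold $\theta\in\{w_1,\dots,w_n\}$, scan the ones with $w_i\le\theta$ in
this order, and stop as soon as they form a feasible set together with $U$.
Among the scans that succeed, let $R$ be the selected set of least weight
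$w(R)$. This takes $O(n^2)$ operations.

Let $A=S^*\setminus U$, so that $c(A)\ge D-c(U)>0$. The scan with
$\theta=\max_{i\in A}w_i$ succeeds, since all of $A$ is eligible. Let $j$ be
the last object it takes, let $P$ be the set taken before $j$, and let
$\rho=w_j/c_j$. Here $c_j>0$, and $c(P)<D-c(U)\le c(A)$. The quantity
$w_i-\rho c_i$ is non-positive on $P$ and non-negative on all other eligible
objects. Hence $w(P)-\rho\,c(P)\le w(A)-\rho\,c(A)$, which gives
$w(P)\le w(A)$. Since also $w_j\le\theta\le w(A)$, we conclude that
$w(R)\le w(P)+w_j\le2\,w(A)$.
\end{proof}

\end{document}
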